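# Successor, Order and Addition Give Three Different Degree Structures for Learning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may put logical queries to a teacher and membership queries to an oracle. Each query language then orders the oracles by their learning power. Stephan asked whether the languages $L[\mathrm{Succ}]$, $L[<]$ and $L[+]$ induce the same order. This paper answers the question negatively for the learning of recursive sets, that is, of $\{0,1\}$-valued functions. The degrees for $L[+]$ properly refine those for $L[<]$, and these properly refine those for $L[\mathrm{Succ}]$.

The proof measures teachers by iterated recursive enumeration. It also determines all oracles below a given oracle $B$ if $B$ is recursive (for Succ), r.e. (for $<$) or 2-REA (for $+$). In these cases $A$ is below $B$ iff $A\le_T B$ or $B$ is high. This second result holds for the learning of arbitrary recursive functions as well.

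## 1 Introduction

Suppose that someone has to find the rule behind an infinite row of lamps, some of which are lit. If she can speak of neighbouring lamps, she can ask whether a pattern occurs. If she can speak of left and right, she can ask whether it occurs infinitely often. If she can add, she can ask whether the row is periodic. She may also take along one of two reference books, neither of which knows the row. Is there a fixed answer to the question which book is better, or does the answer depend on what she may ask?

Gasarch and Smith [10] added logical queries to Gold's model [11] of learning in the limit, and Gasarch and Pleszkoch [8] added oracles. For passive learners, the strongest oracles were determined by Adleman and Blum [1] and the useless ones by Slaman and Solovay [17]; see also [6]. Kummer and Stephan [14] showed for r.e. sets $A$ and $B$ that $\mathrm{EX}[A]\subseteq\mathrm{EX}[B]$ iff $A\le_T B$ or $B$ is high.

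Stephan [19] studied both resources together, for the languages $L[\mathrm{Succ}]$, $L[<]$ and $L[+]$. He proved that all three have the high sets as their greatest degree and that all three properly refine the passive degrees. None of these results tells the three orders apart, and he asked whether they coincide. He also suggested that their least degree might contain only the recursive sets.

This paper shows that the three orders are pairwise different when the objects to be learned are recursive sets. Sets are the setting of [7] and of the main constructions in [9, 19]. The restriction matters for the proof, and no separation is claimed for functions with unbounded range.

The reason for the difference is recursion theoretic. A teacher for $L[\mathrm{Succ}]$ supplies exactly one round of relative enumeration, a teacher for $L[<]$ exactly two, and a teacher for $L[+]$ can supply three. If the teacher has one round more than is needed to produce a non-high oracle $B$, then every oracle not computable from $B$ learns something that $B$ does not. If the teacher has no round to spare, a generic set can be added to a suitable $B$ without any gain.

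## 2 Preliminaries

Notation follows Soare [18]. Sets, $\{0,1\}$-valued functions and infinite binary words are identified, and $\mathrm{REC}_{0,1}$ is the class of the recursive ones. $K$ is the halting problem and $\preceq$ is the prefix relation. $B$ is *low* if $B'\le_T K$ and *high* if $K'\le_T B'$. Since $\{j:W_j\text{ is infinite}\}$ is $\Pi_2$-complete, $B$ is high whenever this set is $\Sigma_2$ in $B$.

A set $G$ is *1-generic relative to* $X$ if, for each $X$-r.e. set of strings, some prefix of $G$ either belongs to the set or has no extension in it.

**Fact 2.1** [1] *If $B$ is high, one passive learner with oracle $B$ learns all recursive functions.*

**Fact 2.2** (Sacks; see [18]) *If $Y\ge_T X'$ is r.e. in $X'$, then there is an $X$-r.e. set $V$ with $(X\oplus V)'\equiv_T Y$.*

**Fact 2.3** [12, 18]

(a) *If $Y$ is r.e. in $X$ and $Y\not\le_T X$, then $X\oplus Y$ computes a set which is 1-generic relative to $X$.*

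(b) *Let $G$ be 1-generic relative to $X\oplus Y$. Then $G\not\le_T X$ and $G'\equiv_T G\oplus K$. If $Y\not\le_T X$, then $Y\not\le_T X\oplus G$.*

For $\star\in\{\mathrm{Succ},<,+\}$, the language $L[\star]$ is first-order logic over $\omega$ with equality, numerical constants, the symbol $\star$ and a symbol for the unknown function $f$. Let $T_\star(f)$ be the set of its sentences which are true of $f$. As $f$ is $\{0,1\}$-valued, it can be treated as a unary predicate. $T_{\mathrm{MSO}}(f)$ denotes the monadic second-order theory of $(\omega,<,f)$.

For either logic, the *$r$-type* of a structure is the set of its true sentences of quantifier rank at most $r$.

**Fact 2.4** [3, 5, 20]

(a) (Hanf) *On $\{0,1\}$-valued functions, every $L[\mathrm{Succ}]$-sentence is effectively equivalent to a Boolean combination of statements "$\sigma\preceq f$" and "$\sigma$ occurs at least $k$ times in $f$".*

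(b) *A finite relational signature has finitely many $r$-types. From a finite structure one can compute a sentence defining its $r$-type. The $r$-type of a concatenation of finitely or $\omega$ many ordered structures depends only on the sequence of their $r$-types.*

(c) (Büchi, McNaughton) *From a monadic second-order sentence about infinite words one can compute an equivalent deterministic finite automaton, whose acceptance depends only on the set of states visited infinitely often.*

An *operator* $J$ assigns a set $J(f)$ to each $f\in\{0,1\}^\omega$. Write $J\le_u J'$ if a single machine computes $J(f)$ from $J'(f)$ for all $f$, and $J\equiv_u J'$ if both reductions hold. Every operator is assumed to satisfy $\mathrm{id}\le_u J$.

Following Jockusch and Shore [13], an operator is called *$n$-REA* if it is, up to $\equiv_u$, a composition of $n$ maps of the form $X\mapsto X\oplus W_e^X$. A set is $n$-REA if it is Turing equivalent to $J(\emptyset)$ for such a $J$. So the 0-REA sets are the recursive sets, and the 1-REA sets are those of r.e. degree. Every $n$-REA operator is also $(n+1)$-REA.

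A class $S\subseteq\mathrm{REC}_{0,1}$ belongs to $\mathrm{EX}[J;A]$ if some machine, run with oracle $A\oplus J(f)$, converges to an index of $f$ for each $f\in S$. The conjecture of a machine $M$ after $s$ steps is denoted by $M_s$. It is always defined and depends only on oracle positions below $s$. Let

$$A\sqsubseteq_J B\iff \mathrm{EX}[J;A]\subseteq\mathrm{EX}[J;B].$$

The classes in $\mathrm{EX}[T_\star;A]$ are exactly the subclasses of $\mathrm{REC}_{0,1}$ in Stephan's $\mathrm{QEX}[\star;A]$. The corresponding relations are written $\sqsubseteq_{\mathrm{Succ}}$, $\sqsubseteq_<$ and $\sqsubseteq_+$. Likewise, $\sqsubseteq_{\mathrm{MSO}}$ belongs to $T_{\mathrm{MSO}}$ and $\sqsubseteq_{\mathrm{EX}}$ to the identity. The *degrees* are the equivalence classes. The results are as follows.

**refinement:** $A\sqsubseteq_+B\ \Rightarrow\ A\sqsubseteq_<B\ \Rightarrow\ A\sqsubseteq_{\mathrm{Succ}}B$, and $\sqsubseteq_{\mathrm{MSO}}$ equals $\sqsubseteq_<$ (Corollary 3.6).

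**lower cones:** Let $n=0,1,2$ for $\star=\mathrm{Succ},<,+$, respectively. If $B$ is $n$-REA, then $A\sqsubseteq_\star B$ iff $A\le_T B$ or $B$ is high (Theorem 4.3).

**separation:** Both refinements are proper (Theorem 5.5).

## 3 Teachers as Operators

Say that $J$ is *coded in* $J'$ if $J\equiv_u J'\circ\Gamma$ for some total recursive operator $\Gamma:\{0,1\}^\omega\to\{0,1\}^\omega$. So the teacher for $\Gamma(f)$ has to reveal $J(f)$ and nothing more. Transformations of this kind are also the main tool of [19].

**Lemma 3.1** *If $J$ is coded in $J'$, then $A\sqsubseteq_{J'}B$ implies $A\sqsubseteq_J B$.*

**Proof:** Since $f$ is uniformly computable from $J'(\Gamma(f))$, the operator $\Gamma$ is one-one. By compactness, its inverse is computable on its range. Hence indices of $f$ and of $\Gamma(f)$ can be translated into each other. The two teachers can also simulate each other. So $S\in\mathrm{EX}[J;C]$ iff $\Gamma(S)\in\mathrm{EX}[J';C]$, for every oracle $C$. ▮

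The next theorem gives the upper bounds. Its second part uses the merging argument known from automata on infinite words; compare [16].

**Theorem 3.2** *$T_{\mathrm{Succ}}$ is 1-REA. Both $T_<$ and $T_{\mathrm{MSO}}$ are 2-REA.*

**Proof:** The set of pairs $(\sigma,k)$ such that $\sigma$ occurs at least $k$ times in $f$ is uniformly r.e. in $f$. By Fact 2.4(a), its join with $f$ is uniformly equivalent to $T_{\mathrm{Succ}}(f)$.

For the second part, fix one of the two logics. Let $e$ be the $r$-type of a nonempty finite word. Call $j>i$ *good* for $(r,i,e)$ if $f[i,j)$ has type $e$ and there is $k>j$ such that $f[i,k)$ and $f[j,k)$ have the same $r$-type. Every larger $k$ then has this property too. Put

$$V=\{(r,i,e,m):\text{some }j>m\text{ is good for }(r,i,e)\},$$
$$U=\{(r,i,e):(\exists m)\,[(r,i,e,m)\notin V]\}.$$

$V$ is r.e. in $f$, $U$ is r.e. in $V$, and membership in either set can be asked in the given logic.

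It remains to compute the theory from $f\oplus U$. For each $r$, Ramsey's theorem yields an infinite set of positions such that all segments between them have the same $r$-type. So a search finds some $(r,i,e)\notin U$. Choose good positions $j_1<j_2<\dots$, each beyond the witness $k$ of the previous one. Then $f[j_l,j_{l+1})$ has the type of $f[i,j_{l+1})$, which is $e$. Hence $f$ has the same $r$-type as $f[0,i)\,v^\infty$, where $v$ is any word of type $e$. The theory of this word is decidable by Fact 2.4(c). ▮

The following three theorems give the codings. Throughout, $a_x$ denotes the word $10^x$.

**Theorem 3.3** *Every 1-REA operator is coded in $T_{\mathrm{Succ}}$.*

**Proof:** Let $J(f)=f\oplus V$, and enumerate $V$ from $f$ without repetitions, with at most one element per stage. At stage $s$ write $a_{4s+2f(s)}$, followed by $a_{2x+1}$ if $x$ enters $V$ at this stage. Let $\Gamma(f)$ be the resulting word. Its even gaps give $f$, and $x\in V$ iff $10^{2x+1}1$ occurs in it.

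Conversely, no gap length is used twice. So every nonempty word with at most one 1 occurs infinitely often. Every word with at least two 1s contains some $10^m1$. It therefore occurs at most once, and $f\oplus V$ decides whether it occurs. Now apply Fact 2.4(a). ▮

For two rounds of enumeration, the order in which different patterns recur might give away additional information. This is prevented by writing the permitted patterns in every possible order.

**Theorem 3.4** *For every 2-REA operator $J$ there is a total recursive operator $\Gamma$ with $J\equiv_u T_<\circ\Gamma\equiv_u T_{\mathrm{MSO}}\circ\Gamma$.*

**Proof:** Let $J(f)=f\oplus V\oplus U$, where $V$ is r.e. in $f$ and $U$ is r.e. in $f\oplus V$. By replacing $V$ with $V\oplus\omega$ and then $U$ with $V\oplus U$, one may assume that $V$ is infinite and uniformly computable from $U$.

The approximation to $U$ is obtained by the hat trick [18]. Let $v_0,v_1,\dots$ be a one-one $f$-recursive enumeration of $V$. Let $U_s$ consist of the numbers enumerated into $U$ within $s$ steps from $f\oplus\{v_0,\dots,v_s\}$, by computations which query the second component only below $v_s$. Then:

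(1) $U_s\subseteq U$ for infinitely many $s$, namely whenever $v_t>v_s$ for all $t>s$.

(2) For $x\in U$ one can compute from $f\oplus V$ a number $t(x)$ such that $x\in U_s$ for all $s\ge t(x)$.

For (2), take a stage beyond the running time of the correct computation and beyond all changes of $V$ below its use.

Put $I_s=\{x<s:x\notin U_s\}\cup[s,2s]$. At stage $s$ write all words $a_{x_1}\cdots a_{x_s}$ with $x_1,\dots,x_s\in I_s$, and then write $a_{2s+1+f(s)}$. This defines $\Gamma(f)$.

Stage $s$ ends at its first $a_x$ with $x>2s$, so $f$ can be read off $\Gamma(f)$. By (1) and (2), $x\in U$ iff $10^x1$ occurs only finitely often. Hence $J\le_u T_<\circ\Gamma\le_u T_{\mathrm{MSO}}\circ\Gamma$.

It remains to decide from $J(f)$ whether a given deterministic automaton accepts $\Gamma(f)$. Call $x$ and $y$ *similar* if, from every state, $a_x$ and $a_y$ lead to the same state and pass through the same set of states. Compute $m,p\ge1$ such that $x$ and $x+p$ are similar for all $x\ge m$. Let $I$ be the set of similarity classes of the numbers in

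$$\{x<m:x\notin U\}\cup[m,m+p).$$

Compute $s_0\ge m+p$ above all $t(x)$ with $x<m$ and $x\in U$. From stage $s_0$ on, only classes in $I$ are used. At each stage $s\ge s_0$ with $U_s\subseteq U$, every class in $I$ has a member in $I_s$. So the part of $\Gamma(f)$ from stage $s_0$ on, read as a word over $I$, contains every finite word over $I$ infinitely often.

Consider the transition graph of the automaton over $I$. Some word leads from every state into a terminal strongly connected component. For each such component, some word uses all its transitions, whichever of its states one starts from. Both words are obtained by treating the starting states one after another.

So the run enters a terminal component, which is found by simulation, and it uses every transition of that component infinitely often. This determines the states visited infinitely often. ▮

Theorem 3.2 leaves no room for a third round in $L[<]$. With addition one can describe a matching of brackets, and the third round is stored in the brackets which are never closed. Words with such a matching are studied in [2]. The use of a permanent stack to gain a quantifier is familiar from pushdown games [4]. The additional task here is to make the closed brackets carry no information.

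**Theorem 3.5** *Every 3-REA operator is coded in $T_+$.*

**Proof:** Write $J(f)=J_2(f\oplus V)$, where $V$ is r.e. in $f$ and $J_2$ is 2-REA. Take $\Gamma_2$ for $J_2$ from Theorem 3.4, and let $w=\Gamma_2(f\oplus V)$. Both theories of $w$ are uniformly equivalent to $J(f)$.

Let $w_s$ consist of the first $s$ bits of $\Gamma_2(f\oplus V_s)$. These strings are computable from $f$. From $f\oplus V$ one can compute, for each $n$, a stage after which the first $n$ bits of $w_s$ are always those of $w$.

The proof first turns this approximation into a word $u$ over $[_0$, $[_1$ and $]$. The word is regarded as a structure with order, letter predicates and the matching relation of its brackets. It has the following properties, all uniformly in $f$:

(1) $u$ is computable from $f$.

(2) $J(f)$ is computable from the first-order theory of $u$.

(3) The monadic second-order theory of $u$ is computable from $J(f)$.

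*Construction.* Let $z_s$ be the concatenation of all balanced words of length at most $s$. Let $p_0$ be empty and

$$p_{s+1}=(p_s\,z_s\,p_s)^{s!}.$$

The *stack* of a word is the sequence of labels of its unmatched opening brackets. After stage $s$, the stack of the word written so far will be $w_s$.

At stage $s\ge1$, first close brackets until the stack is the longest common prefix of $w_{s-1}$ and $w_s$. Then add each missing label $c$ as follows. Let $y$ be the balanced word after the last unmatched bracket, or the whole word if there is no such bracket. Extend $y$ to $(y\,p_s)^{s!}$, and then append $[_c\,p_s$.

Property (1) is clear. The brackets which are never closed spell $w$, and they are first-order definable in $u$. This gives (2).

*Proof of (3).* Fix $r$. The monadic $r$-types of balanced words form a finite monoid $H$. The type of $[_c\,y\,]$ depends only on $c$ and the type of $y$, by the usual game argument. So $H$ can be computed by closing under concatenation and bracketing until no new type appears.

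Choose $s_0\ge|H|$ such that every element of $H$ has a representative of length at most $s_0$. Then the type of $z_{s_0}$ lies in the minimal ideal of $H$, and the type $e$ of $p_{s_0+1}$ is an idempotent of this ideal. For such an idempotent, $eHe$ is a group with identity $e$. Therefore

$$(exe)^{s!}=e\qquad\text{for all }x\in H\text{ and }s\ge s_0.$$

In particular, $p_s$ has type $e$ for all $s>s_0$.

Consider two consecutive permanent brackets, written at stages $s'$ and $s$ with $s_0<s'\le s$. The word between them has the form $(p_{s'}\,x\,p_s)^{s!}$ with $x$ balanced. So its type is $e$, whatever happened between these stages.

The $n$-th permanent bracket is written at a stage $\ge n$. Let $u_0$ be the part of $u$ before the $(s_0+1)$-st permanent bracket; it is computable from $f\oplus V$. By Fact 2.4(b), $u$ has the same $r$-type as

$$u_0\ \ [_{w(s_0)}\,p_{s_0+1}\ \ [_{w(s_0+1)}\,p_{s_0+1}\ \cdots.$$

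Apart from $u_0$, this structure arises by replacing each position of a tail of $w$ with one of two fixed finite structures. A monadic sentence about it translates effectively into one about $w$, each set variable becoming a finite tuple of set variables. This proves (3).

*Passage to addition.* Let $q_i=4^{i+1}$. The set $\Gamma(f)$ consists of all the $q_i$ and one companion for each of them. The companion of $q_i$ is

- $q_i+1+c$, if the letter at position $i$ of $u$ is $[_c$;
- $q_i+q_j$, if position $i$ closes the bracket at position $j$.

Each companion lies in $(q_i,3q_i/2]$. So the $q_i$ are exactly those $x\in\Gamma(f)$ for which no $y\in\Gamma(f)$ satisfies $y<x<2y$. The order, the letters and the matching of $u$ are now definable in $L[+]$. By (2), $J\le_u T_+\circ\Gamma$.

Conversely, represent a number by its digits in base 4, that is, by two finite sets of positions of $u$. As in Büchi's interpretation [3], finiteness and addition are monadically definable. Membership in $\Gamma(f)$ is definable from the letters and the matching. By (3), $T_+\circ\Gamma\le_u J$. ▮

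**Corollary 3.6** *The following hold for all $A$ and $B$.*

- *$A\sqsubseteq_{\mathrm{Succ}}B$ iff $A\sqsubseteq_J B$ for all 1-REA operators $J$.*
- *$A\sqsubseteq_<B$ iff $A\sqsubseteq_{\mathrm{MSO}}B$ iff $A\sqsubseteq_J B$ for all 2-REA operators $J$.*
- *If $A\sqsubseteq_+B$, then $A\sqsubseteq_J B$ for all 3-REA operators $J$.*

*In particular, $A\sqsubseteq_+B\Rightarrow A\sqsubseteq_<B\Rightarrow A\sqsubseteq_{\mathrm{Succ}}B\Rightarrow A\sqsubseteq_{\mathrm{EX}}B$.*

## 4 Lower Cones

This section shows that one round of enumeration above a non-high $B$ exposes every oracle which $B$ cannot compute.

A function has *header* $(i,j)$ if it begins with $0^{\langle i,j\rangle}1$. For an arbitrary set $B$ define

$$J_B(f)=f\oplus B\oplus W_i^B\qquad\text{if $f$ has header }(i,j).$$

For $f=0^\infty$ the third component is empty.

The following lemma provides test functions of the kind used by Kummer and Stephan [14] to derive highness from learning.

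**Lemma 4.1** *Uniformly in $(i,j)$ there are a recursive sequence $0^{\langle i,j\rangle}1=\sigma_0\preceq\sigma_1\preceq\dots$ and an index of its union $g_{i,j}$ with the following properties.*

- *If $W_j$ is infinite, then $g_{i,j}$ is total. For each $s$ it agrees below $s$ with $\sigma_s\,b\,0^\infty$ for some $b\in\{0,1\}$.*
- *If $W_j$ is finite, then $\sigma_s$ has a final value $\sigma$. Neither $\sigma0\,0^\infty$ nor $\sigma1\,0^\infty$ has an index $\le|W_j|$.*

**Proof:** At stage $s$, look for the least unused $e\le|W_{j,s}|$ such that $\varphi_e(|\sigma_s|)$ converges within $s$ steps. If there is one, declare it used, choose a bit $b$ different from this value, and let $\sigma_{s+1}=\sigma_s\,b\,0^s$. Otherwise let $\sigma_{s+1}=\sigma_s$.

If $W_j$ is infinite, there are infinitely many extensions, because an unused index of a total function always remains. The first extension at a stage $\ge s$ gives the agreement below $s$.

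If $W_j$ is finite, there are only finitely many extensions. For each $e\le|W_j|$, the function $\varphi_e$ either disagrees with $\sigma$ or is undefined at $|\sigma|$. ▮

**Theorem 4.2** *For all $A$ and $B$: $A\sqsubseteq_{J_B}B$ iff $A\le_T B$ or $B$ is high.*

**Proof:** The direction from right to left follows from Fact 2.1. For the other direction, assume that $A\sqsubseteq_{J_B}B$, that $A\not\le_T B$ and that $B$ is not high.

The idea is to let the teacher make claims about $A$. With oracle $A$ a false claim is recognized at once, whereas $B$ can only approximate its truth value.

Read a number $\langle\rho,k\rangle$ as a *claim against* the string $\rho$. Call $i$ *sound* if $\rho\not\preceq A$ for every $\langle\rho,k\rangle\notin W_i^B$. Let $S$ consist of

- all $g_{i,j}$ such that $i$ is sound and $W_j$ is infinite;
- all $\{0,1\}$-valued functions which are almost everywhere 0 and have a header $(i,j)$ with $i$ not sound.

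Then $S\in\mathrm{EX}[J_B;A]$. The learner conjectures the index of $g_{i,j}$ until it finds a false claim outside $W_i^B$. From then on it conjectures a canonical index for the finite set seen so far.

So some machine $N$ learns $S$ with oracle $B$. Write $N_s(g,Z)$ for its conjecture after $s$ steps when the teacher supplies $g\oplus B\oplus Z$. Call $s$ *large* for $(i,j,Z)$ if

$$N_s(\sigma_s\,b\,0^\infty,Z)>|W_{j,s}|\qquad\text{for both }b=0\text{ and }b=1,$$

where $\sigma_s$ belongs to $(i,j)$. This is decidable from $B$ and $Z{\upharpoonright}s$. Lemma 4.1 and the correctness of $N$ give:

(1) If $i$ is sound and $W_j$ is infinite, then only finitely many $s$ are large for $(i,j,W_i^B)$.

(2) If $i$ is not sound and $W_j$ is finite, then almost all $s$ are large for $(i,j,W_i^B)$.

*First step: $A\le_T B'$.* For a string $\rho$, compute $i(\rho)$ with $W^B_{i(\rho)}=\omega\setminus\{\langle\rho,0\rangle\}$. Let $E_\rho$ be the set of $j$ for which only finitely many $s$ are large for $(i(\rho),j,W^B_{i(\rho)})$. These sets are uniformly $\Sigma_2$ in $B$.

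If $\rho\preceq A$, then by (2) $E_\rho$ contains no index of a finite set. If $\rho\not\preceq A$, then by (1) it contains all indices of infinite sets. As $B$ is not high, it must then also contain an index of a finite set. So the strings which are not prefixes of $A$ are r.e. in $B'$, and hence $A\le_T B'$. Fix a $B$-recursive approximation $A_s$ to $A$.

*Second step: a construction for each $j$.* Relative to $B$, two sets $W^B_{i_0}$ and $W^B_{i_1}$ are enumerated. By the recursion theorem, their indices are known in advance and depend recursively on $j$. The two sets take turns in holding a claim. This device is adapted from the proof of Lempp and Slaman [15] that there is no nonrecursive deep r.e. degree.

At any time, finitely many claims *stand* on side $c\in\{0,1\}$; they form the set $C_c$. At time $t$, all numbers below $t$ outside $C_c$ are enumerated into $W^B_{i_c}$. A new claim is always larger than the current time and all earlier claims. Thus the complement of $W^B_{i_c}$ consists of the claims which stand forever on side $c$.

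The construction also keeps a finite list of *levels* $0,\dots,m-1$, initially empty. Level $r$ has a string $\rho_r$, a side $c_r$, and one claim against $\rho_r$ standing on that side. A *round*, starting at time $s$, runs as follows.

(a) Choose the least $r<m$ with $\rho_r\preceq A_s$. If there is none, choose $r=m$, and treat it as a level with the empty string, side 0 and no claim. Delete all levels above $r$ and withdraw their claims.

(b) Let $\rho=A_s{\upharpoonright}(|\rho_r|+1)$ and $c=1-c_r$. Place a new claim against $\rho$ on side $c$.

(c) Wait for the first $t>s$ such that $t$ is large for $(i_c,j,\omega\setminus C_c)$ or $\rho\not\preceq A_t$.

(d) If $t$ is large, the round *succeeds*. The old claim of level $r$ is withdrawn, and level $r$ receives $\rho$, $c$ and the new claim. Otherwise the new claim is withdrawn. The next round starts at time $t+1$.

It will be shown that

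$$W_j\text{ is infinite}\iff\text{some round never ends.}\tag{3}$$

Suppose that a round never ends. Then its string $\rho$ is a prefix of $A$, and its claim stands forever. So $i_c$ is not sound, and $W^B_{i_c}=\omega\setminus C_c$. No later time is large, so $W_j$ is infinite by (2).

Now suppose that every round ends. By induction, each level $r$ is chosen only finitely often. Indeed, go to a time after which no lower level is chosen, so that level $r$ is never deleted again.

If level $r$ had infinitely many successes, its strings would form an infinite $B$-recursive chain. Each member of the chain would be a prefix of $A_s$ for infinitely many $s$, and hence of $A$. This contradicts $A\not\le_T B$. So $\rho_r$ is eventually constant.

If $r$ were still chosen infinitely often, then $\rho_r\preceq A$. In a sufficiently late round for $r$, the string $\rho$ would be a prefix of all later $A_t$. That round could only end with a further success, a contradiction.

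So every level eventually exists and has a permanent claim against a string $\rho_r\not\preceq A$. These are the only permanent claims. Hence $i_0$ and $i_1$ are both sound.

Consider the last success of level $r$, at time $t$ on side $c$. The claims then standing on side $c$ are the new claim and claims of lower levels, because the old claim of level $r$ is on the other side. All of them are permanent, and later claims exceed $t$. So $\omega\setminus C_c$ agrees with $W^B_{i_c}$ below $t$, and $t$ is large for $(i_c,j,W^B_{i_c})$.

Different levels give different times $t$, so one of the two sides has infinitely many large times. By (1), $W_j$ is finite. This proves (3).

The right side of (3) is $\Sigma_2$ in $B$. Hence $B$ is high, contrary to the assumption. ▮

If $B$ is $n$-REA, then $J_B$ is $(n+1)$-REA: the first $n$ rounds produce $B$, and the last one produces $W_i^B$. So Corollary 3.6 gives the main result of this section.

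**Theorem 4.3** *Let $A$ be arbitrary. In each of the following cases, $A\sqsubseteq_\star B$ iff $A\le_T B$ or $B$ is high:*

- *$\star=\mathrm{Succ}$ and $B$ is recursive;*
- *$\star={<}$ and $B$ has r.e. degree;*
- *$\star={+}$ and $B$ is 2-REA.*

The theorem remains true if $A\sqsubseteq_\star B$ is replaced by the inclusion $\mathrm{QEX}[\star;A]\subseteq\mathrm{QEX}[\star;B]$ for classes of arbitrary recursive functions. That inclusion implies $A\sqsubseteq_\star B$, and it holds whenever $A\le_T B$ or $B$ is high. The special case $B=\emptyset$ says that only recursive oracles are trivial, as suggested in [19].

## 5 Separating the Degree Structures

The bounds for Succ and $<$ in Theorem 4.3 cannot be raised, and this separates the languages. The first lemma adapts the argument that 1-generic sets below $K$ are useless for passive learning [6, 8].

**Lemma 5.1** *Let $C\le_T B$ and $G\le_T B'$. If $G$ is 1-generic relative to $C\oplus J(f)$ for every recursive $f$, then $C\oplus G\sqsubseteq_J B$.*

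**Proof:** Let $M$ learn $S$ with oracle $C\oplus G$, and let $f\in S$. Call a triple $(n,t,e)$ *stable* if

$$M_s^{(C\oplus\tau)\oplus J(f)}=e\qquad\text{whenever }\tau\succeq G{\upharpoonright}n\text{ and }t\le s\le|\tau|.$$

The last entry of a stable triple is an index of $f$.

A stable triple exists. Suppose that $M$ outputs only $e$ from time $t$ on. The strings $\tau$ which yield another output at some time in $[t,|\tau|]$ form a set recursive in $C\oplus J(f)$. It contains no prefix of $G$, so some prefix of $G$ has no extension in it.

Given $G{\upharpoonright}n$, instability is r.e. in $C\oplus J(f)$. Moreover, $G{\upharpoonright}n$ is computable in the limit from $B$. So one machine with oracle $B\oplus J(f)$ converges to the least stable triple, for each $f\in S$. It conjectures the last entry of its current triple. ▮

**Theorem 5.2** *Let $B$ be r.e. and neither low nor high. Then there is $A\ge_T B$ with $A\sqsubseteq_{\mathrm{Succ}}B$ and $A\not\sqsubseteq_<B$.*

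**Proof:** $B'$ is r.e. in $K$ and strictly above $K$. By Fact 2.3(a), it computes a set $G$ which is 1-generic relative to $K$. Let $A=B\oplus G$.

By Theorem 3.2, $B\oplus T_{\mathrm{Succ}}(f)\le_T K$ for recursive $f$. So $A\sqsubseteq_{\mathrm{Succ}}B$ by Lemma 5.1. Since $G\not\le_T K$, also $A\not\le_T B$, and Theorem 4.3 gives $A\not\sqsubseteq_<B$. ▮

Such sets $B$ exist by Fact 2.2, applied to a $K$-r.e. set strictly between $K$ and $K'$.

To separate $<$ from $+$, the jump $B'$ has to compute a set which is 1-generic relative to $K'$, without computing $K'$. The next lemma supplies this, one jump lower.

**Lemma 5.3** *There is a 2-REA set $C\not\ge_T K$ which computes a set $G$ that is 1-generic relative to $K$. This holds relative to every oracle.*

**Proof:** The proof is a tree construction. It builds r.e. sets $V$ and $D$, and a set $T$ whose complement is r.e. in $V$, such that $G\le_T T$ and $D\not\le_T V\oplus T$. Then $C=V\oplus T$ is as required.

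List the $K$-r.e. sets of strings as $S_e=\{\tau:(\exists w)(\forall t)R(e,\tau,w,t)\}$, with $R$ recursive. A pair $(\tau,w)$ is *refuted* for $e$ at stage $s$ if $R(e,\tau,w,t)$ fails for some $t\le s$. A node $\alpha\in\{0,1\}^e$ takes care of $S_e$ and of the requirement $D\ne\varphi_e^{V\oplus T}$. The outcome 0 is to the left of the outcome 1.

The construction creates *tokens* $0,1,2,\dots$ in this order, each carrying a string. $V$ is the set of tokens which are *killed*. A living token belongs to a node and is a *fixed*, a *dormant* or a *trial* token. Each node has at most one trial token, a follower $d_\alpha$, and a list of pairs already tried. To *reset* a node is to cancel its follower and empty its list.

*Stage $s$.* Start at the root with $L=\emptyset$. While the current node $\alpha$ has length less than $s$, do the following.

(a) If $\alpha$ has no follower, give it a new one. Add its fixed tokens to $L$. Let $\sigma$ be the longest string carried by a token in $L$, or the empty string if $L=\emptyset$.

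(b) If $\alpha$ has no trial token, take the least untried pair $(\tau,w)$ with $\tau\succ\sigma$. Mark it as tried and create a trial token carrying $\tau$.

(c) If the pair of the trial token is refuted for $|\alpha|$, kill the token and go to $\alpha0$. Otherwise add the token to $L$ and go to $\alpha1$.

Let $\delta_s$ be the node reached and $L_s$ the final value of $L$. Reset all nodes to the right of $\delta_s$ and kill their tokens. Let $V_s$ be the set of tokens killed so far.

Now look for the shortest $\alpha\prec\delta_s$ such that $d_\alpha\notin D$ and $\varphi_{|\alpha|}^{V_s\oplus L_s}(d_\alpha)=0$, by a computation which takes at most $s$ steps and asks only about existing tokens. If there is such a node, it *acts*:

- Put $d_\alpha$ into $D$.
- Give to $\alpha$ all living tokens of nodes $\succeq\alpha$. Those in $L_s$ become fixed and the others dormant.
- Empty the list of $\alpha$ and reset all proper extensions of $\alpha$.

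*Verification.* The *true path* is the leftmost path all of whose nodes are prefixes of infinitely many $\delta_s$. By induction, each of its nodes is reset only finitely often and acts at most once afterwards.

A token which is never killed changes its owner only finitely often, since each new owner is shorter. It also has a final kind. Its final owner lies on the true path or to the left of it. Let $T$ be the set of tokens which are eventually fixed or trial tokens of a node on the true path and are never killed.

*The generic set.* Between two resets of a node, the value of $L$ on arrival at this node does not change. It follows by induction that the strings in each $L_s$ form a chain. Every finite subset of $T$ lies in some $L_s$, so the strings in $T$ form a chain as well. Let $G$ be their union.

Let $\alpha$ be the true node of length $e$. Its string $\sigma$ from (a) is eventually constant and a prefix of $G$. If $\alpha1$ is on the true path, then $\alpha$ has a permanent trial token, whose string properly extends $\sigma$ and lies in $S_e$. If $\alpha0$ is on the true path, then every pair $(\tau,w)$ with $\tau\succ\sigma$ is refuted. In that case no proper extension of $\sigma$ lies in $S_e$.

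The first case occurs whenever $S_e$ is the set of all strings, which holds for infinitely many $e$. So $G$ is an infinite sequence. It is 1-generic relative to $K$, and $G\le_T T$.

*The complement of $T$.* A token $x$ lies outside $T$ iff one of the following holds:

(i) $x$ is killed or becomes dormant.

(ii) At the end of some stage, $x$ belongs to a node $\succeq\alpha0$ while $\alpha$ has a trial token $y\notin V$.

Condition (i) is sufficient because a dormant token stays dormant until it is killed. In case (ii), the construction does not pass through $\alpha0$ as long as $y$ is the trial token of $\alpha$. If this lasts forever, then $x\notin T$. Since $y$ is never killed, it can only end through an action of some node $\preceq\alpha$. That action makes $x$ dormant if $x$ is still alive.

Conversely, let $x\notin T$ be never killed and never dormant. Then its final owner extends $\alpha0$ for some $\alpha1$ on the true path, and the permanent trial token of $\alpha$ witnesses (ii). So the complement of $T$ is r.e. in $V$.

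*The set $D$.* Let $\alpha$ be the true node of length $e$, and let $d$ be its final follower.

Suppose that $\alpha$ acts with $d$ at stage $s$. Afterwards no proper prefix of $\alpha$ acts, and the construction never moves to the left of $\alpha$. Every token living after stage $s$ belongs to a prefix of $\alpha$ or to a node to the left of $\alpha$. None of these tokens is killed later, and those in $T$ are exactly those in $L_s$. So the computation is correct, and $\varphi_e^{V\oplus T}(d)=0\ne D(d)$.

Suppose that $\alpha$ never acts with $d$, so that $D(d)=0$. For each $n$, the set $V_s\oplus L_s$ agrees with $V\oplus T$ below $n$ at all sufficiently late stages at which $\delta_s$ extends a sufficiently long true node. If $\varphi_e^{V\oplus T}(d)=0$, then $\alpha$ would act at one of these stages. So again $D\ne\varphi_e^{V\oplus T}$.

The construction relativizes without change. ▮

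**Theorem 5.4** *There are a non-high 2-REA set $B$ and a set $A\ge_T B$ with $A\sqsubseteq_<B$ and $A\not\sqsubseteq_+B$.*

**Proof:** Apply Lemma 5.3 relative to $K$. It yields $V$ r.e. in $K$ and $U$ r.e. in $K\oplus V$ such that $K\oplus V\oplus U$ does not compute $K'$ but computes a set $G$ which is 1-generic relative to $K'$.

By Fact 2.2, there is an r.e. set $B_1$ with $B_1'\equiv_T K\oplus V$. A second application gives a set $B\ge_T B_1$, r.e. in $B_1$, with $B'\equiv_T K\oplus V\oplus U$. So $B$ is 2-REA and not high, and $G\le_T B'$. Let $A=B\oplus G$.

By Theorem 3.2, $B\oplus T_<(f)\le_T K'$ for recursive $f$. So $A\sqsubseteq_<B$ by Lemma 5.1. Since $G\not\le_T K'$, also $A\not\le_T B$, and Theorem 4.3 gives $A\not\sqsubseteq_+B$. ▮

Together with the two ends of the scale, this gives the main theorem.

**Theorem 5.5** *For the learning of subclasses of $\mathrm{REC}_{0,1}$, each of the following relations between $A$ and $B$ implies the next one, and its degrees properly refine those of the next one:*

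1. *$A\le_T B$ or $B$ is high;*
2. *$A\sqsubseteq_+B$;*
3. *$A\sqsubseteq_<B$, or equivalently $A\sqsubseteq_{\mathrm{MSO}}B$;*
4. *$A\sqsubseteq_{\mathrm{Succ}}B$;*
5. *$A\sqsubseteq_{\mathrm{EX}}B$.*

**Proof:** The implications follow from Fact 2.1 and Corollary 3.6. Theorem 5.4 separates the degrees of 2 and 3, and Theorem 5.2 separates those of 3 and 4.

The separation of 4 and 5 is due to Stephan [19]. It also follows by applying Lemma 5.1 and Theorem 4.3 to $B=\emptyset$ and a 1-generic set below $K$.

For 1 and 2, let $G$ be 1-generic relative to $\emptyset^{(\omega)}$, and let $H$ be the symmetric difference of $G$ and $K$. Then $H$ is also 1-generic relative to $\emptyset^{(\omega)}$. Furthermore $H\le_T G'$ and $G\le_T H'$. Since $T_+(f)\le_T\emptyset^{(\omega)}$ for recursive $f$, Lemma 5.1 shows that $G$ and $H$ have the same degree for $\sqsubseteq_+$. By Fact 2.3(b), $G$ is not high and does not compute $K$. Hence $H\not\le_T G$. ▮

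## 6 Conclusion

For the learning of recursive sets, the comparison of two oracles depends on the query language. Passing from successor to order splits some degrees, and passing from order to addition splits further ones. Adding set quantifiers to the order splits none. Below a non-high 2-REA oracle, the order induced by $L[+]$ admits exactly the sets computable from that oracle.

Two questions are not settled here. First, the upper bounds of Theorem 3.2 use the finite range of the functions, so the separations do not decide Stephan's question for functions with unbounded range. Second, Theorem 3.5 reaches three rounds of enumeration. If every $n$-REA operator is coded in $T_+$, then Theorem 4.2 extends the description of the lower cones for $L[+]$ to all $n$-REA oracles.
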